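# A size-independent basin of attraction for triangular patterns of regular shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swarms driven by short-range attraction/repulsion forces return to a triangular lattice after a small perturbation. However, existing proofs allow the admissible perturbation to shrink as the number $n$ of agents grows. Here, we prove that every agent can be displaced by a fixed fraction of the link length, independent of $n$. We assume that the force has finite range and negative slope at the desired distance, and that the pattern satisfies a shape condition. This condition holds uniformly for convex patterns of bounded aspect ratio and, more generally, for patterns filling uniform domains with a fixed constant, even with isolated vacancies. No link is ever created or lost, each agent stays within a constant multiple of the initial displacement, and the swarm converges to a congruent pattern at the optimal exponential rate, of order $1/n$. We also obtain a size-independent basin for convex face-centered cubic crystals of bounded aspect ratio in three dimensions. An example shows that some condition on the shape is necessary.

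## I. Introduction

In a large-scale multi-agent system, simple local interactions produce an organized collective behavior. A basic example is *geometric pattern formation*, where agents arrange themselves on a lattice by following *virtual forces* exerted by their neighbors. Such control laws are attractive because the same rule works for a swarm of any size. It is therefore natural to ask for guarantees that are also independent of the size.

Giusti, Coraggio and di Bernardo [1] proved that triangular configurations are locally asymptotically stable under attraction/repulsion forces, assuming that no other equilibria lie nearby. They extended the result to rigid lattices in higher dimensions in [2]. Their proof confines the swarm to a sublevel set of the total potential on which the links do not change. One agent can break a link at a bounded cost, whereas displacing all agents by $\delta$ typically costs about $n\delta^2$. This argument therefore certifies at best $\delta=O(n^{-1/2})$. Yet the simulations in [1], with $n=100$, recover the lattice from displacements of a quarter of the link length.

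In distance-based formation control, local asymptotic and exponential stability of infinitesimally rigid formations are well established [3], [4], [5], again with a neighborhood that depends on the formation. The global analysis in [6] concerns fixed triangulated Laman graphs, which excludes any lattice patch containing an agent with six neighbors. The analysis of attraction/repulsion potentials in [7] gives convergence to some equilibrium. Estimates uniform in the number of particles do appear in atomistic elasticity [8], [9]. They concern Newtonian dynamics near smooth continuum solutions, in the whole space or with prescribed boundary values. We know of no earlier size-independent basin for arbitrary bounded displacements of a lattice with a free boundary.

In this paper, we prove such a result for finite-range forces with negative slope at the desired distance. Our constants depend only on the force and on one geometric parameter $K$. This parameter is finite for every triangular configuration and bounded on large families of shapes. In comparison with earlier results, we obtain

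1. a basin of attraction whose radius, measured agent by agent, does not depend on $n$;
2. a bound on the excursion of each agent, and an algebraic decay of the link error, that do not depend on $n$;
3. an exponential rate of optimal order;
4. a size-independent basin in three dimensions, for convex crystals of bounded aspect ratio.

The proof adapts several ideas from partial differential equations: exponential weights [10], the treatment of the velocity as a source term in a static estimate [11], Widman's hole filling [12], and Savaré's inward translations [13]. The Appendix shows separately that the assumption of [1] on nearby equilibria always holds.

## II. Mathematical preliminaries

We consider a swarm $\mathcal S=\{1,\dots,n\}$ in $\mathbb R^d$, $d\in\{2,3\}$. The desired link length is $1$. The maximum link length $R_a$ lies in $(1,\sqrt3)$ if $d=2$, and in $(1,\sqrt2)$ if $d=3$.

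**Definition 1 (Links).** A *link* of a configuration $p=(p_1,\dots,p_n)$ is a pair of distinct agents at distance at most $R_a$. We give each link one orientation and denote the set of links by $\mathcal E$.

For a function $z$ on $\mathcal S$ and a link $k=(i,j)$, let $\nabla z_k=z_i-z_j$ and $\bar z_k=(z_i+z_j)/2$. For scalar $\chi$,
$$\nabla(\chi z)=\bar\chi\,\nabla z+\bar z\,\nabla\chi .\tag{1}$$
We write $b_k=\nabla p_k$ and $\varepsilon z_k=b_k\cdot\nabla z_k$, so that $\varepsilon$ is the rigidity matrix.

**Definition 2 (Rigid lattice [1], [2]).** A configuration $p$, not contained in a hyperplane, is a *rigid lattice* if all its links have length $1$ and it is infinitesimally rigid. The latter means that $\varepsilon z=0$ only when $z_i=Ap_i+a$ for a skew-symmetric matrix $A$ and a vector $a$. For $d=2$, we call $p$ a *triangular configuration*.

Let $\Gamma(p)$ be the set of images of $p$ under rotations and translations. We choose the origin so that $\sum_ip_i=0$, denote the diameter of $p$ by $D$, and set $B_\rho(i)=\{j:|p_j-p_i|\le\rho\}$. The agents of a rigid lattice are at least $1$ apart. Hence degrees are bounded, and $B_\rho(i)$ contains $O(\rho^d)$ agents and links for $\rho\ge1$.

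We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of functions on agents or on links. The norm $\|\cdot\|_B$ is restricted to agents in $B$, or to links with both ends in $B$. For a weight $\chi\ge0$, we set $\|z\|_\chi^2=\sum_i\chi_i|z_i|^2$ and $\|g\|_\chi^2=\sum_k\bar\chi_k|g_k|^2$. Throughout, $q=2d/(d+2)$.

**Definition 3 (Regular shape).** Given $K\ge1$, a rigid lattice is *$K$-regular* if the following hold for all agents $i\ne j$ and all $z:\mathcal S\to\mathbb R^d$.

- **(G1)** $\#B_\rho(i)\ge\rho^d/K$ for $1\le\rho\le D$, and $\sum_l(\nu\cdot p_l)^2\ge D^{d+2}/K$ for every unit vector $\nu$.
- **(G2)** $\min_a\|z-a\|_{B_\rho(i)}\le K\big(\sum_{k\subset B_{K\rho}(i)}|\nabla z_k|^q\big)^{1/q}$ for $\rho\ge1$.
- **(G3)** $\min_{A\text{ skew}}\|\nabla z-Ab\|\le K\|\varepsilon z\|$.
- **(G4)** Agents $i,j$ are joined by a path of at most $K|p_i-p_j|$ links. If they are not linked, then $|p_i-p_j|\ge R_a+1/K$.

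Every rigid lattice is $K$-regular for some $K$. Indeed, for large $K\ge D$, (G2) follows from connectedness and (G3) from infinitesimal rigidity, while (G1) and (G4) are immediate.

**Definition 4 (Uniform and John domains).** Let $\Omega\subset\mathbb R^d$ be a bounded domain and $J\ge1$. Curves $\gamma:[0,\ell]\to\Omega$ are parametrized by arc length.

- $\Omega$ is *$J$-uniform* if any $y,y'\in\Omega$ are joined by a curve with $\ell\le J|y-y'|$ and $\operatorname{dist}(\gamma(s),\partial\Omega)\ge\min\{s,\ell-s\}/J$.
- $\Omega$ is *$J$-John* if every point is joined to one fixed point by a curve with $\operatorname{dist}(\gamma(s),\partial\Omega)\ge s/J$.

**Theorem 1 (Sobolev–Poincaré inequality [14]; Korn inequality [15], see also [16, Theorem 2.5]).** *There is $C=C(d,J)$ such that, for every $J$-John domain $G$ and every $z\in H^1(G;\mathbb R^d)$,*
$$\min_a\|z-a\|_{L^2(G)}\le C\|\operatorname{grad}z\|_{L^q(G)},\qquad \min_{A\text{ skew}}\|\operatorname{grad}z-A\|_{L^2(G)}\le C\|\operatorname{sym}\operatorname{grad}z\|_{L^2(G)}.$$

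**Definition 5 (Crystals).** The triangular lattice divides the plane into unit triangles. The face-centered cubic lattice divides space into unit tetrahedra and octahedra. We call these closed polytopes *cells*. A *crystal* is the vertex set of a finite union of cells, such that every link is an edge of one of those cells. Let $\Omega$ be the interior of the union. The crystal is *$J$-uniform* if $\Omega$ is $J$-uniform, and *$J$-convex* if $\Omega$ is convex and contains a ball of radius $D/J$.

Section V shows that these crystals are $K$-regular, with $K$ depending only on $J$ and $R_a$.

We write $X\lesssim Y$ for $X\le CY$. The positive constants $C,c$ may depend on $K$, $J$, $R_a$ and the constants in Assumption 1 below, but never on $n$. By (G1), $n$ is comparable to $D^d$. By (G1), (G2) and Hölder's inequality, for every matrix $A$ and every $\rho\ge1$,
$$\|Ap\|\gtrsim|A|D^{d/2+1},\qquad \min_a\|z-a\|_{B_\rho(i)}\lesssim\rho\,\|\nabla z\|_{B_{K\rho}(i)}.\tag{2}$$

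## III. Problem statement

As in [1], the positions $x_i(t)$ follow the virtual forces law
$$\dot x_i=v_i:=\sum_{j\ne i}f(|x_i-x_j|)\frac{x_i-x_j}{|x_i-x_j|}.\tag{3}$$
The *interaction function* $f$ vanishes beyond $R_a$, so any sensing radius of at least $R_a$ gives the same dynamics. Given a rigid lattice $p$ with links $\mathcal E$, define
$$u=x-p,\qquad\delta=\max_i|u_i(0)|,\qquad e(t)=\max_{k\in\mathcal E}\big||\nabla x_k(t)|-1\big|.$$
We seek a threshold on $\delta$, independent of $n$, below which $x(t)$ converges to a point of $\Gamma(p)$.

**Lemma 1.** *The total force and torque vanish: $\sum_iv_i=0$, and $\langle v,Ax\rangle=0$ for every skew-symmetric $A$.*

*Proof.* The two forces within each pair are opposite and parallel to $x_i-x_j$. ∎

## IV. Convergence to a triangular configuration

**Assumption 1.** There are $0<\eta<R_a-1$ and $0<\kappa_1\le\kappa_2$ such that

- **(a1)** $f(1)=0$;
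- **(a2)** $\kappa_1\le-\dfrac{f(\ell')-f(\ell)}{\ell'-\ell}\le\kappa_2$ for distinct $\ell,\ell'\in[1-\eta,1+\eta]$;
- **(a3)** $f(\ell)=0$ for $\ell>R_a$.

Condition (a2) holds whenever $f$ is $C^1$ near $1$ and $f'(1)<0$. In particular, the Lennard-Jones function used in [1] satisfies Assumption 1 once it is cut off at $R_a$.

**Theorem 2 (Planar swarms).** *Let $d=2$ and let Assumption 1 hold. For every $K$ there are $\delta_0,C,c,\alpha>0$, depending only on $K,R_a,\eta,\kappa_1,\kappa_2$, with the following property. Let $p$ be a $K$-regular triangular configuration with any number of agents, and let $\delta\le\delta_0$. Then the solution of (3) exists and has link set $\mathcal E$ for all $t\ge0$. Moreover, there is $x^\infty\in\Gamma(p)$ such that, for all $t\ge0$,*
$$\max_i|x_i(t)-p_i|\le C\delta,\qquad \max_i|x_i(t)-x_i^\infty|\le C\delta\exp(-ct/n),$$
$$e(t)\le C\delta\,(1+t)^{-\alpha}\exp(-ct/n).$$

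**Theorem 3 (Spatial swarms).** *Let $d=3$ and let Assumption 1 hold. For every $J$ there are $\delta_0,C,c>0$, depending only on $J,R_a,\eta,\kappa_1,\kappa_2$, with the following property. If $p$ is a $J$-convex crystal and $\delta\le\delta_0$, then the solution of (3) exists and has link set $\mathcal E$ for all $t\ge0$. Moreover, for some $x^\infty\in\Gamma(p)$,*
$$e(t)+n^{-1/2}\|x(t)-x^\infty\|\le C\delta\exp(-ct/n^{2/3}).$$

We replace the total potential by a family of Lyapunov functions, each localized within distance $\sqrt t$ of one agent. They control averages of the displacement and of the velocity. A static estimate then turns these averages into bounds on individual links.

*Proof of Theorems 2 and 3.* In both cases $p$ is $K$-regular; for Theorem 3 this follows from Proposition 1 below.

### Step 1 (Link forces)

Take $0<\sigma<\min\{\eta,1/2\}$ with $(1-K\sigma)(R_a+1/K)>R_a$. We will reduce $\sigma$ finitely many times, and the constants $C,c$ will not depend on it. Let
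$$\mathcal U=\{x:|\nabla u_k|<\sigma\text{ for all }k\in\mathcal E\}.$$
In $\mathcal U$, (G4) gives $|u_i-u_j|\le K\sigma|p_i-p_j|$, so the link set is exactly $\mathcal E$. Thus the vector field is Lipschitz in $\mathcal U$, and for every $y:\mathcal S\to\mathbb R^d$,
$$\langle v,y\rangle=-\sum_kF(\nabla x_k)\cdot\nabla y_k,\qquad F(\xi):=-f(|\xi|)\hat\xi,\quad\hat\xi:=\xi/|\xi|.\tag{4}$$
Here $F$ is the gradient of $W(\xi)=-\int_1^{|\xi|}f$, and $0\le W(\nabla x_k)\lesssim|\nabla u_k|^2$.

Let $\xi,\xi'$ lie within $\sigma$ of a unit vector $b$, and put $\zeta=\xi'-\xi$ and $g=F(\xi')-F(\xi)$. For some $\mu\in[\kappa_1,\kappa_2]$,
$$g=\mu\,\frac{(\xi+\xi')\cdot\zeta}{|\xi|+|\xi'|}\,\hat\xi'-f(|\xi|)(\hat\xi'-\hat\xi)=\mu(b\cdot\zeta)b+O(\sigma|\zeta|).$$
Consequently,
$$|g|\le C|\zeta|,\qquad g\cdot\zeta\ge\kappa_1(b\cdot\zeta)^2-C\sigma|\zeta|^2.\tag{5}$$

Call a pair $(g,z)$ *admissible* if (5) holds on every link for $g_k$, $\zeta=\nabla z_k$ and $b=b_k$. Since $F(b_k)=0$, the pair $(F(\nabla x),u-a)$ is admissible for every $x\in\mathcal U$ and constant vector $a$. Along a trajectory in $\mathcal U$, the function $F(\nabla x)$ is Lipschitz in time. Taking difference quotients shows that $(\frac{d}{dt}F(\nabla x),v)$ is admissible for almost every $t$.

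### Step 2 (Localized coercivity)

Let $\Pi$ be the orthogonal projection onto $\{Ap:A\text{ skew}\}$. We claim that
$$\|\nabla z\|\lesssim\|\varepsilon z\|+D^{-1}\|\Pi z\|.\tag{6}$$
Take $A$ from (G3). By (2), there is $a$ with $\|z-Ap-a\|\lesssim D\|\varepsilon z\|$. As $\Pi$ annihilates constants, $\|Ap\|\le\|\Pi z\|+CD\|\varepsilon z\|$. Also $\|Ab\|\lesssim|A|D^{d/2}\lesssim D^{-1}\|Ap\|$, which proves (6).

For $\psi\ge0$, set $\chi=\psi^2$ and $N_\psi(z)=\|\bar z\nabla\psi\|^2+D^{-2}\|z\|_\chi^2$. Apply (6) to $\psi z$, using (1) and $\bar\psi^2\le\bar\chi\le2\bar\psi^2$. This gives
$$\|\nabla z\|_\chi^2\lesssim\|\varepsilon z\|_\chi^2+N_\psi(z).\tag{7}$$
If $(g,z)$ is admissible, then (1), (5) and $\nabla\chi=2\bar\psi\nabla\psi$ yield
$$\langle g,\nabla(\chi z)\rangle\ge\kappa_1\|\varepsilon z\|_\chi^2-C\sigma\|\nabla z\|_\chi^2-C\|\nabla z\|_\chi\|\bar z\nabla\psi\|.$$
For small $\sigma$, (7) and Young's inequality now give
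$$\langle g,\nabla(\chi z)\rangle\ge c\|\nabla z\|_\chi^2-CN_\psi(z).\tag{8}$$

Fix an agent $o$ and write $B_\rho=B_\rho(o)$. We use two choices of $\psi$.

- *Exponential weight of radius $r\in[1,D]$.* Here $\psi_i^2=w_i:=\exp(-|p_i-p_o|/r)$. The values of $w$ at the two ends of a link are comparable, and $|\nabla w|\lesssim\bar w/r$. We have $N_\psi(z)\lesssim r^{-2}\|z\|_w^2$ and $\sum_iw_i\lesssim r^d$. Moreover, $w\gtrsim1$ on $B_{Cr}$.
- *Cutoff of radius $\rho\in[1,D]$.* Here $\psi_i=\min\{1,(2-|p_i-p_o|/\rho)_+\}$, and $N_\psi(z)\lesssim\rho^{-2}\|z\|_{B_{3\rho}}^2$.

### Step 3 (From averages to single links)

Let $x\in\mathcal U$ and $1\le r\le D$, and define
$$M=M_r(o):=r^{-d/2}\big(\|u\|_w+r^2\|v\|_w\big).$$
We prove that, for every link $k$ at $o$ and some constant $\beta>0$,
$$|\nabla u_k|\lesssim r^{-\beta}M\ \text{ and }\ |u_o|\lesssim M\quad(d=2),\qquad\quad|\nabla u_k|\lesssim M\quad(d=3).\tag{9}$$
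By (4) and (8), $c\|\nabla u\|_w^2\le\|u\|_w\|v\|_w+Cr^{-2}\|u\|_w^2$. Hence
$$\|\nabla u\|_w\lesssim r^{d/2-1}M,\qquad\|v\|_w\le r^{d/2-2}M.\tag{10}$$

**The planar case.** Let $\Phi(\rho)=\|\nabla u\|_{B_\rho}^2$ and $L=3K$. For $1\le\rho\le r$, apply (4) and (8) to $u-a$ with the cutoff of radius $\rho$. We obtain
$$\Phi(\rho)\lesssim\rho^{-2}\|u-a\|_{B_{3\rho}}^2+\rho^2\|v\|_{B_{3\rho}}^2.$$
Choose $a$ by (G2), where now $q=1$. Let $0<\lambda<1$ with $\lambda\rho\ge1$. Applying Cauchy–Schwarz separately to the links in $B_{\lambda\rho}$ and to the other links in $B_{L\rho}$, we find
$$\rho^{-1}\|u-a\|_{B_{3\rho}}\lesssim\lambda\,\Phi(\lambda\rho)^{1/2}+\big(\Phi(L\rho)-\Phi(\lambda\rho)\big)^{1/2}.$$
With (10), this gives a constant $C_1$, independent of $\lambda$, such that
$$\Phi(\lambda\rho)\le\Phi(\rho)\le C_1\big[\lambda^2\Phi(\lambda\rho)+\Phi(L\rho)-\Phi(\lambda\rho)+M^2(\rho/r)^2\big].$$
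Fix $\lambda$ with $C_1\lambda^2\le1/2$. Then
$$\Phi(\lambda\rho)\le\theta\,\Phi(L\rho)+M^2(\rho/r)^2,\qquad\theta:=\frac{C_1}{C_1+1/2}<1.$$

Put $\tau=\lambda/L$ and $\rho_m=L\tau^mr$. We have $\Phi(\rho_0)\lesssim M^2$ by (10), and $\Phi(\rho_{m+1})\le\theta\Phi(\rho_m)+M^2\tau^{2m}$ whenever $\rho_{m+1}\ge1$. Choose $\beta>0$ with $\tau^{2\beta}>\max\{\theta,\tau^2\}$. Induction and the monotonicity of $\Phi$ give
$$\Phi(\rho)\lesssim M^2(\rho/r)^{2\beta},\qquad1\le\rho\le Lr.$$
Taking $\rho=1$ proves the bound on $\nabla u_k$.

Next, let $a_\rho$ be the mean of $u$ on $B_\rho$. If $1\le\rho'\le\rho\le\min\{2\rho',r\}$, then (G1) and (2) give
$$|a_\rho-a_{\rho'}|\lesssim\Phi(K\rho)^{1/2}\lesssim M(\rho/r)^\beta.$$
Also $|u_o-a_1|\le\Phi(1)^{1/2}$ and $|a_r|\lesssim r^{-1}\|u\|_w\le M$. Summing over dyadic radii gives $|u_o|\lesssim M$.

**The spatial case.** Identify the agents with their lattice sites and let $\rho=r/(6J)$. If $\rho<2$, then (9) follows from (10), so assume $\rho\ge2$. Let $y_0$ be the center of a ball of radius $D/J$ in $\Omega$. Let $H_s$ be the set of lattice vectors of length at most $s$ that have the form
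$$h=\vartheta\,(y_0-p_o+\zeta),\qquad0\le\vartheta\le1,\quad|\zeta|\le D/(2J).$$
For $y\in B_{3\rho}$, convexity shows that
$$y+h=(1-\vartheta)y+\vartheta(y_0+y-p_o+\zeta)$$
lies in $\overline\Omega$, so it is an agent. For $s\le\rho$, the set $H_s$ contains $0$ and all lattice vectors in some ball of radius $s/(4J)$, as one sees by taking $\vartheta=s/(2D)$. Thus $\#H_s\gtrsim s^3$.

Fix $h\in H_\rho\setminus\{0\}$. Set $z_y=u_{y+h}-u_y$ on $B_{3\rho}$, and $z=0$ elsewhere. Take a maximal $|h|$-separated subset of $B_{3\rho}$. For each of its points $i$, (2) applied on $B_{2|h|}(i)$ gives $\|z\|_{B_{|h|}(i)}\lesssim|h|\,\|\nabla u\|_{B_{2K|h|}(i)}$. The smaller balls cover $B_{3\rho}$ and the larger ones have bounded overlap. By (10),
$$\|z\|\lesssim|h|\,r^{1/2}M.\tag{11}$$

Let $\chi=\psi^2$ for the cutoff of radius $\rho$, regarded as a function on $\mathbb R^3$. Write $W_k=W(\nabla x_k)$ and $F_k=F(\nabla x_k)$, and orient the translated link $k+h$ like $k$. Integrating (5) along the segment from $\nabla x_k$ to $\nabla x_{k+h}$, and summing over the links with $\bar\chi_k>0$, we get
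$$\tfrac{\kappa_1}2\|\varepsilon z\|_\chi^2-C\sigma\|\nabla z\|_\chi^2\le\sum_k\bar\chi_k(W_{k+h}-W_k)-\sum_k\bar\chi_kF_k\cdot\nabla z_k.$$
Translation by $h$ maps these links injectively into $\mathcal E$, and $W_k\ge0$. Hence the first sum is at most
$$\sum_{k\in\mathcal E}(\bar\chi_{k-h}-\bar\chi_k)W_k\lesssim\frac{|h|}\rho\|\nabla u\|_{B_{4\rho}}^2\lesssim|h|M^2.$$
By (1) and (4), the second sum equals $-\langle v,\chi z\rangle-\sum_kF_k\cdot\bar z_k\nabla\chi_k$. By (10) and (11), its absolute value is also at most $C|h|M^2$. Finally, $N_\psi(z)\lesssim|h|M^2$ by (11). For small $\sigma$, (7) therefore gives
$$\sum_{k\subset B_\rho}|\nabla u_{k+h}-\nabla u_k|^2\lesssim|h|M^2\qquad(h\in H_\rho).\tag{12}$$

Now fix a link $k$ at $o$, and let $a_s$ be the mean of $\nabla u_{k+h}$ over $h\in H_s$. For $1\le2s\le\rho-1$, consider the mean of $\nabla u_{k+h+h'}$ over $(h,h')\in H_s\times H_{2s}$. By (12) and Cauchy–Schwarz, it differs from each of $a_s$ and $a_{2s}$ by at most $C(s^{-3}s)^{1/2}M$. Thus $|a_s-a_{2s}|\lesssim M/s$.

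We have $a_{1/2}=\nabla u_k$. For the largest dyadic $s\le\rho-1$, (10) gives $|a_s|\lesssim s^{-3/2}r^{1/2}M\lesssim M$. Summing over dyadic $s$ completes the proof of (9).

### Step 4 (Localized Lyapunov functions)

Let $2\delta<\sigma$, and let $T\in(0,\infty]$ be the exit time from $\mathcal U$. In this step and the next, $t<T$. Since $\max_i|v_i|\lesssim\max_i|u_i|$, we have $\max_i|u_i(t)|\lesssim\delta$ for $t\le1$.

Fix $o$ and $r\in[1,D]$, and let $V=\sum_k\bar w_kW(\nabla x_k)$. For almost every $t$,
$$\tfrac d{dt}\|u\|_w^2+c\|\nabla u\|_w^2\le Cr^{-2}\|u\|_w^2,\tag{13}$$
$$\dot V+\tfrac12\|v\|_w^2\le Cr^{-2}\|\nabla u\|_w^2,\tag{14}$$
$$\tfrac d{dt}\|v\|_w^2\le Cr^{-2}\|v\|_w^2.\tag{15}$$
Inequalities (13) and (15) follow from (4) and its time derivative, by applying (8) to the two admissible pairs of Step 1. For (14), use (1) and (4) to write
$$\dot V=-\|v\|_w^2-\sum_kF(\nabla x_k)\cdot\bar v_k\nabla w_k,$$
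and apply Young's inequality.

Since $\|u(0)\|_w^2\lesssim\delta^2r^d$, (13) and Grönwall's inequality give
$$\|u(t)\|_w^2+\int_0^t\|\nabla u\|_w^2\,ds\lesssim\delta^2r^d\qquad(t\le r^2).\tag{16}$$
Multiply (14) by time and integrate. As $0\le V\lesssim\|\nabla u\|_w^2$, we obtain $\int_0^ts\|v(s)\|_w^2\,ds\lesssim\delta^2r^d$ for $t\le r^2$. By (15), $\|v(t)\|_w\lesssim\|v(s)\|_w$ for $s\le t\le r^2$. Hence $t^2\|v(t)\|_w^2\lesssim\delta^2r^d$. Choosing $r=\sqrt t$, we conclude that
$$M_{\sqrt t}(o)\lesssim\delta\quad\text{at each time }t\in[1,D^2],\text{ for every agent }o.\tag{17}$$

### Step 5 (Long times)

For skew-symmetric $A$ and any constant $a$, Lemma 1 gives $\langle v,Ap\rangle=-\langle v,A(u-a)\rangle$. By (2), we can choose $a$ with $\|u-a\|\lesssim D\|\nabla u\|\lesssim\sigma D^{d/2+1}$. Thus $|\langle v,Ap\rangle|\lesssim\sigma\|v\|\|Ap\|$, that is, $\|\Pi v\|\lesssim\sigma\|v\|$.

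As $v$ has zero mean, $\|v\|\lesssim D\|\nabla v\|$. For small $\sigma$, (6) then gives $\|\nabla v\|\lesssim\|\varepsilon v\|$. Therefore, almost everywhere,
$$\tfrac12\tfrac d{dt}\|v\|^2\le-\kappa_1\|\varepsilon v\|^2+C\sigma\|\nabla v\|^2\le-cD^{-2}\|v\|^2.$$
When $r=D$, the weight $w$ is comparable to $1$. Starting from (17) at time $D^2$, we obtain
$$\|v(t)\|\lesssim\delta D^{d/2-2}\exp(-ct/D^2),\qquad\|u(t)\|\lesssim\delta D^{d/2}\qquad(t\ge D^2),\tag{18}$$
where the second bound follows by integrating the first. In particular, $M_D(o)\lesssim\delta$ for these times.

Combining this with (9), (17) and the bound for $t\le1$, we have $\max_k|\nabla u_k(t)|\le C\delta$ on $[0,T)$. If $C\delta_0\le\sigma/2$, the trajectory cannot leave $\mathcal U$. Hence $T=\infty$ and the links never change. For $d=2$, the same estimates give $\max_i|u_i(t)|\lesssim\delta$ for all $t$, and $e(t)\lesssim\delta(1+t)^{-\beta/2}$ for $t\le D^2$.

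### Step 6 (Identification of the limit)

By (18), $x(t)$ converges to an equilibrium $x^\infty\in\mathcal U$, and
$$\|x(t)-x^\infty\|\lesssim\delta D^{d/2}\exp(-ct/D^2).\tag{19}$$
This also holds for $t\le D^2$, by (16) with $r=D$.

Let $p'=Qp+a$, with $Q$ a rotation, be a point of $\Gamma(p)$ nearest to $x^\infty$. Since $p$ is centered,
$$\|(Q-I)p\|\le\|p'-p\|\le2\|x^\infty-p\|\lesssim\delta D^{d/2}.$$
By (2), $|Q-I|\lesssim\delta/D$. For small $\delta_0$, the trajectory and its limit thus lie in the set $\mathcal U$ associated with $p'$. Steps 1–3 apply to $p'$ with the same constants.

By minimality, $z=x^\infty-p'$ is orthogonal to translations and to the infinitesimal rotations of $p'$. Using (4)–(6) for $p'$, with $v=0$ and $\sigma$ small, we obtain
$$0=\langle F(\nabla x^\infty),\nabla z\rangle\ge\kappa_1\|\varepsilon z\|^2-C\sigma\|\nabla z\|^2\ge c\|\nabla z\|^2.$$
Hence $z=0$ and $x^\infty=p'\in\Gamma(p)$.

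Finally, for $t\ge D^2$, apply (9) with reference configuration $x^\infty$ and $r=D$. By (18) and (19), $M\lesssim\delta\exp(-ct/D^2)$. Together with Step 5 and (19), this proves Theorem 3. For $d=2$ it gives
$$\max_i|x_i(t)-x_i^\infty|+D^\beta e(t)\lesssim\delta\exp(-ct/D^2).$$
Write $D^{-\beta}=t^{-\beta/2}(t/D^2)^{\beta/2}$ and absorb the last factor by halving $c$. For $t\le D^2$, the exponential is bounded below and Step 5 suffices. This proves Theorem 2 with $\alpha=\beta/2$. ∎

**Remark 1 (Optimality of the rate).** If $f$ is $C^1$ near $1$, the Jacobian of (3) at $p$ is $f'(1)\,\varepsilon^{\mathsf T}\varepsilon$. The dilation $z=p$ is orthogonal to its kernel, and $\|\varepsilon p\|^2/\|p\|^2\lesssim D^{-2}$. Thus there is an eigenvalue in $[-CD^{-2},0)$, and the orders $1/n$ and $n^{-2/3}$ cannot be improved.

## V. Validation of the shape condition

### A. Families of regular shapes

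**Proposition 1.** *The following configurations are $K$-regular rigid lattices, with $K$ depending only on $J$ and $R_a$:*

1. *$J$-uniform crystals;*
2. *$J$-convex crystals;*
3. *planar $J$-uniform crystals with isolated vacancies. Here the deleted sites are at least three lattice steps apart, and all sites within two steps of each of them belong to the original crystal.*

Thus one value of $\delta_0$ serves all regular hexagons, triangles and rhombi, with or without a positive density of such vacancies. Another serves all regular tetrahedra and octahedra made of cells.

*Proof. Part 1.* Fix an agent $i$ and $1\le\rho\le D$. Take a point of $\Omega$ within $1/8$ of $p_i$, and join it by a uniform curve to a point at distance at least $D/4$ from it. The point $y_0$ at arc length $\rho/8$ satisfies
$$|y_0-p_i|\le\rho/4,\qquad\operatorname{dist}(y_0,\partial\Omega)\ge\rho/(8J).$$
When $\rho/J$ is large, the lattice points in the ball of radius $\rho/(8J)$ about $y_0$ give the first bound in (G1), and also the second if $\rho=D$. For bounded radii, one agent suffices for the first bound and one cell for the second.

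A uniform curve between the centers of cells at $i$ and $j$ meets at most $C|p_i-p_j|$ cells, whose edges form a connected graph. Unlinked agents are at least $\sqrt3$ apart if $d=2$, and at least $\sqrt2$ apart if $d=3$. This proves (G4).

We next construct a John domain at scale $\rho$. Let $U=\{y\in\Omega:|y-p_i|<\rho+2\}$ and $\varphi(y)=\min\{\operatorname{dist}(y,\partial\Omega),\rho\}$. Join each $y\in U$ to $y_0$ by a uniform curve $\gamma_y$, of length $\ell\lesssim\rho$. Then $\varphi(\gamma_y(s))\gtrsim s$. For $s\le\ell/2$ this is immediate, and for $s>\ell/2$,
$$\operatorname{dist}(\gamma_y(s),\partial\Omega)\ge\max\Big\{\frac{\ell-s}J,\ \frac\rho{8J}-(\ell-s)\Big\}\gtrsim\rho.$$

Let $G$ be the union of all open balls with center $\gamma_y(s)$ and radius $\varphi(\gamma_y(s))$. Then $U\subset G\subset\Omega$, and $G$ lies within $C\rho$ of $p_i$. From a point of one of these balls, move straight to its center $\gamma_y(s)$ and then follow $\gamma_y$. On the straight part, the distance to $\partial G$ is at least the length traveled. At $\gamma_y(s')$, since $\varphi$ is $1$-Lipschitz, the length traveled is at most
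$$\varphi(\gamma_y(s))+s'-s\le\varphi(\gamma_y(s'))+2s'\lesssim\varphi(\gamma_y(s'))\le\operatorname{dist}(\gamma_y(s'),\partial G).$$
So $G$ is a $C$-John domain. Taking $\rho=D$ shows that $\Omega$ is one too.

Extend $z$ to a continuous function $\tilde z$, affine on each triangle or tetrahedron. Split each octahedron into eight tetrahedra at its center, where $\tilde z$ takes the mean of the six vertex values. This extension is linear in $z$ and reproduces affine maps. Equivalence of norms in finite dimension gives the following on each cell.

- The $L^2$ norm of $\tilde z$ is comparable to the norm of its vertex values.
- The $L^q$ and $L^2$ norms of $\operatorname{grad}\tilde z$ are comparable to the norms of $\nabla z$ on the edges.
- The $L^2$ norm of $\operatorname{sym}\operatorname{grad}\tilde z$ is at most a constant times the norm of $\varepsilon z$ on the edges. This uses the infinitesimal rigidity of the cell, which for the octahedron is Dehn's theorem on convex polyhedra with triangular faces.

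Summing over cells, Theorem 1 on $G$ gives (G2), and Theorem 1 on $\Omega$ gives (G3). The case $\rho>D$ of (G2) follows from $\rho=D$. Infinitesimal rigidity follows from (G3) and connectedness.

*Part 2.* Let $y_0$ be the center of a ball of radius $D/J$ in $\Omega$. Given $y,y'\in\Omega$, put $\vartheta=|y-y'|/D$ and $y''=(1-\vartheta)(y+y')/2+\vartheta y_0$. By convexity, $\Omega$ contains the ball of radius $|y-y'|/J$ about $y''$. The segments from $y$ and $y'$ to $y''$ each have length at most $\frac32|y-y'|$. Their union shows that $\Omega$ is $3J$-uniform, so Part 1 applies.

*Part 3.* The 18 agents within two steps of a vacancy form a closed strip of triangles, which is infinitesimally rigid. Extend $z$ to each vacancy by the mean over its six neighbors. This reproduces affine maps. Hence $\nabla z$ and $\varepsilon z$ on the six restored links are bounded by constant multiples of the respective norms on the strip. The strips have bounded overlap, so (G2) and (G3) pass from the full crystal to the one with vacancies. Paths can be diverted around vacancies, which gives (G4).

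Every vacancy has a neighbor closer to $p_i$, and distinct vacancies have disjoint sets of neighbors. So at least half of each $B_\rho(i)$ remains. Finally, the square of an affine function at a vacancy is at most its mean over the six neighbors. Thus second moments, about any center, retain at least $6/7$ of their value. This proves (G1). ∎

### B. Necessity of a shape condition

**Proposition 2.** *Let $d=2$ and let (a1) and (a3) hold. For every sufficiently large integer $m$, there is a triangular configuration $p$ of $4m+15$ agents on the triangular lattice, and an equilibrium $p'\notin\Gamma(p)$, with $\max_i|p_i'-p_i|<\sqrt3/m$. Hence no positive basin radius for $\Gamma(p)$ is valid for all triangular configurations.*

*Proof.* Write $[j,l]=j(1,0)+l(\frac12,\frac{\sqrt3}2)$. Let $p$ consist of $X\cup Y$, where
$$X=\{[0,0]\}\cup\{[j,1]:-1\le j\le m\}\cup\{[j,2]:-1\le j\le m-1\},$$
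$$\begin{aligned}Y={}&\{[0,0]\}\cup\{[j,-1]:0\le j\le m+3\}\cup\{[j,-2]:1\le j\le m+3\}\\&\cup\{[m+2,0],[m+3,0],[m+2,1],[m+1,1]\}.\end{aligned}$$
Each set is built by gluing triangles along edges, so each is infinitesimally rigid. They share only the point $0=[0,0]$. The only link between $X\setminus\{0\}$ and $Y\setminus\{0\}$ joins $y=[m,1]$ to $y'=[m+1,1]$. Since $|\det(y,y')|=\sqrt3/2\ne0$, this link prevents infinitesimal rotation about the hinge $0$. Thus $p$ is triangular.

Keep $Y$ fixed and rotate $X$ about $0$ until $y$ reaches its mirror image in the line through $0$ and $y'$. Call the result $p'$. All the links of $p$ again have length $1$. For $m\ge2$, the point $y$ is a farthest point of $X$ from $0$, so no agent moves by more than
$$2|\det(y,y')|/|y'|<\sqrt3/m.$$
For large $m$ no link is created, and $p'$ is an equilibrium. It is not congruent to $p$, because an isometry fixing $Y$ pointwise is the identity. ∎

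## VI. Conclusions

For finite-range forces with negative slope at the desired distance, $K$-regular triangular patterns have a basin of attraction whose radius per agent is independent of the size of the swarm. The same holds for convex three-dimensional crystals of bounded aspect ratio. The exponential rates have optimal order, and the shape condition cannot simply be omitted.

We have not evaluated the constants, so the threshold $0.25$ observed in [1] is not certified here. Forces with long-range tails, very elongated patterns, and a uniform bound on each agent's excursion in three dimensions are also outside our results.

## Appendix

The stability theorem of [1] needs no slope condition, but it assumes that no other equilibria lie near a triangular configuration. We show that this assumption always holds. The argument uses the curve selection lemma, a standard tool in rigidity theory, and gives no uniformity in $n$.

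**Proposition 3.** *Every rigid lattice $p$ has a neighborhood with the following property. If $f$ satisfies (a1), (a3), and $(\ell-1)f(\ell)<0$ for $\ell\in(0,R_a)\setminus\{1\}$, then all equilibria of (3) in that neighborhood belong to $\Gamma(p)$.*

*Proof.* Let $h_k(x)=|\nabla x_k|^2-1$ for $k\in\mathcal E$. Let $Z$ be the set of $x$ for which some $h_k(x)$ is nonzero and there are numbers $\omega_k$ with
$$\operatorname{sign}\omega_k=\operatorname{sign}h_k(x)\ \text{ for all }k,\qquad\sum_k\omega_k\operatorname{grad}h_k(x)=0.$$
The set $Z$ does not depend on $f$, and it is semialgebraic by the Tarski–Seidenberg theorem. It contains every equilibrium near $p$ with some $h_k\ne0$: take $\omega_k=-f(|\nabla x_k|)/|\nabla x_k|$.

Suppose that $p$ lies in the closure of $Z$. The curve selection lemma [17, Proposition 8.1.13] gives an analytic curve with $x(0)=p$ and $x(s)\in Z$ for small $s>0$. Each $h_k(x(s))$ is analytic and vanishes at $0$. So it is either identically zero or, for small $s>0$, has the same nonzero sign as its derivative. For such an $s$ and the corresponding $\omega$, we get $\sum_k\omega_k\frac d{ds}h_k(x(s))>0$, contradicting the definition of $Z$.

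Hence all equilibria near $p$ have unit link lengths. Since infinitesimal rigidity implies local rigidity [18], they lie in $\Gamma(p)$. ∎

## References

[1] A. Giusti, M. Coraggio, M. di Bernardo, "Local convergence of multi-agent systems towards triangular patterns," arXiv:2303.11865, 2023.

[2] A. Giusti, M. Coraggio, M. di Bernardo, "Local convergence of multi-agent systems toward rigid lattices," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[3] L. Krick, M. E. Broucke, B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[4] Z. Sun, S. Mou, B. D. O. Anderson, M. Cao, "Exponential stability for formation control systems with generalized controllers: A unified approach," *Syst. Control Lett.*, vol. 93, 2016.

[5] L. Theran, D. Zelazo, S. Dewar, B. Schulze, "Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing," arXiv:2609.13423, 2026.

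[6] X. Chen, M.-A. Belabbas, T. Başar, "Global stabilization of triangulated formations," *SIAM J. Control Optim.*, vol. 55, 2017.

[7] H. Ban, S. M. Djouadi, K. Tomsovic, "Distributed attraction-repulsion potential for multi-agent formation control," arXiv:2605.01161, 2026.

[8] C. Ortner, F. Theil, "Nonlinear elasticity from atomistic mechanics," arXiv:1202.3858, 2012.

[9] J. Braun, "Connecting atomistic and continuous models of elastodynamics," arXiv:1606.01723, 2016.

[10] M. P. Gaffney, "The conservation property of the heat equation on Riemannian manifolds," *Comm. Pure Appl. Math.*, vol. 12, 1959.

[11] J. Nečas, V. Šverák, "On regularity of solutions of nonlinear parabolic systems," *Ann. Scuola Norm. Sup. Pisa*, vol. 18, 1991.

[12] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, vol. 5, 1971.

[13] G. Savaré, "Regularity results for elliptic equations in Lipschitz domains," *J. Funct. Anal.*, vol. 152, 1998.

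[14] B. Bojarski, "Remarks on Sobolev imbedding inequalities," in *Complex Analysis, Joensuu 1987*, Lecture Notes in Math. 1351, Springer, 1988.

[15] G. Acosta, R. G. Durán, M. A. Muschietti, "Solutions of the divergence operator on John domains," *Adv. Math.*, vol. 206, 2006.

[16] M. Friedrich, "A Korn-type inequality in SBD for functions with small jump sets," arXiv:1505.00565, 2015.

[17] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[18] L. Asimow, B. Roth, "The rigidity of graphs, II," *J. Math. Anal. Appl.*, vol. 68, 1979.
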